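# Approximate optimal stepsize on strictly convex quadratics: possible divergence with Dai–Yuan directions and *R*-superlinear convergence with BFGS directions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The approximate optimal stepsize of Liu, Liu and Dong replaces a line search by the minimization of a memoryless BFGS model. Liu recently combined it with Dai–Yuan conjugate gradient directions (CG_AOS) and with BFGS directions (BFGS_AOS), and asked whether these methods converge on strictly convex quadratics, and how fast. We answer both questions. BFGS_AOS converges two-step *Q*-superlinearly from every starting point and every positive definite initial matrix. In contrast, on every quadratic with a sufficiently large condition number, CG_AOS diverges geometrically from some starting point, even if its first step is exact. If its steps eventually satisfy an Armijo condition, its error is $O(e^{-c\sqrt k})$. This order is attained on an open set of starting points for ill-conditioned problems in two variables. We also give a truncation of the stepsize that uses gradients only. It makes CG_AOS globally convergent for strictly convex functions with a Lipschitz gradient and a minimizer. If in addition the Hessian is continuous, positive definite and Lipschitz near the minimizer, truncated BFGS_AOS converges globally and two-step superlinearly.

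**KEYWORDS** Approximate optimal stepsize; Barzilai–Borwein method; Dai–Yuan method; BFGS method; divergence; superlinear convergence

## 1. Introduction

This paper is about stepsizes that are computed from past gradients and accepted without a line search. The prototype is the stepsize of Barzilai and Borwein (BB) [1]. On strictly convex quadratics the BB method converges globally [2] and *R*-linearly [3], and its sharp worst-case rate is now known [4]. Liu, Liu and Dong [5] interpreted the BB stepsize as the minimizer of a quadratic model along the negative gradient. They improved the model by one BFGS update and called its minimizer the approximate optimal stepsize (AOS). They proved *R*-linear convergence after truncating it by the two BB stepsizes.

A model can be minimized along any descent direction, so AOS is a candidate for a general substitute for the line search. Liu [6] used it with Dai–Yuan directions [7] and with BFGS directions. In his experiments CG_AOS was often many times faster than the BB method, and BFGS_AOS succeeded where unit steps failed. He posed five open problems. The first two ask whether CG_AOS and BFGS_AOS converge on strictly convex quadratics, and at what rate. The other three ask whether the gradient, conjugate gradient and quasi-Newton versions extend to general convex functions.

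Earlier theory does not decide these questions. The proofs in [2,3,5] treat the eigencomponents one after another, which requires gradient directions. Sun and Zhang [8] analysed conjugate gradient methods without line search, but their stepsizes are restricted by the Lipschitz constant. Powell [9] showed that the Fletcher–Reeves method can retain a bad search angle in two dimensions, which gives slow but still linear convergence. For BFGS, explicit rates are known for unit steps with an initial matrix that dominates the Hessian [10], for Armijo–Wolfe line searches [11], and for self-concordant functions with stepsizes computed from the Hessian [12,13].

We solve the first two problems and give positive answers to the other three under stated assumptions.

- BFGS_AOS converges on every strictly convex quadratic, with an explicit superlinear bound (Theorem 3.1).
- On every quadratic whose condition number exceeds an absolute constant, CG_AOS with an exact first step diverges from some starting point (Theorem 4.1).
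- If CG_AOS eventually satisfies an Armijo condition on a quadratic, its error is $O(e^{-c\sqrt k})$ (Theorem 3.2). This order is sharp, and we find the exact constant for a family of planar runs (Theorem 3.3). So even convergent runs need not be *R*-linear.
- One truncation extends the three methods to strictly convex functions with a Lipschitz gradient and a minimizer. For BFGS we also assume a continuous positive definite Hessian that is Lipschitz near the minimizer (Theorem 5.1).

Section 2 describes the methods. Section 3 establishes the convergence rates, and Section 4 constructs the divergent runs. Section 5 treats nonquadratic functions, and Section 6 concludes.

## 2. Methods with approximate optimal stepsize

Until Section 5 the problem is

$$\min_{x\in R^n} f(x)=\tfrac12x^TAx-b^Tx, \tag{2.1}$$

where $A$ is symmetric positive definite, with extreme eigenvalues $\mu\le L$ and condition number $\kappa=L/\mu$. Let $x^*$ be the solution and $\|z\|_A^2=z^TAz$. For an iteration $x_{k+1}=x_k+\alpha_kd_k$, write

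$$e_k=x_k-x^*,\qquad g_k=\nabla f(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k.$$

The iteration stops if $g_k=0$. Convergence statements refer to runs that do not stop.

**Definition 2.1 ([5,6]):** For $k\ge1$ and $\lambda_k>0$, the **approximate optimal stepsize** along a descent direction $d_k$ is

$$\alpha_k^{AOS}=-\frac{g_k^Td_k}{d_k^T\bar B_kd_k},\qquad \bar B_k=\lambda_k\Big(I-\frac{s_{k-1}s_{k-1}^T}{\|s_{k-1}\|^2}\Big)+\frac{y_{k-1}y_{k-1}^T}{s_{k-1}^Ty_{k-1}}. \tag{2.2}$$

As in [6], we take

$$\lambda_k=\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}\in[\mu,L]. \tag{2.3}$$

CG_AOS uses (2.2) with the directions

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{d_k^Ty_k}\,d_k. \tag{2.4}$$

BFGS_AOS uses (2.2) with a symmetric positive definite $B_0$ and

$$d_k=-B_k^{-1}g_k,\qquad B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}. \tag{2.5}$$

The first stepsize $\alpha_0>0$ is arbitrary unless specified. We measure every stepsize against the exact one:

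$$t_k=\alpha_k/\alpha_k^*,\qquad \alpha_k^*=-g_k^Td_k/d_k^TAd_k .$$

Thus $t_0=1$ is the exact first step used in [5]. The Armijo condition with constant $c_1$ is equivalent to $t_k\le2(1-c_1)$.

**Remark:** Lemmas 3.1 and 3.2 and Theorems 3.1 and 3.2 use only $\lambda_k\in[\mu,L]$. They therefore also cover the multi-step scalar of [5].

## 3. Convergence analysis

The first lemma says that AOS is nearly exact when the direction changes little.

**Lemma 3.1:** *Let $k\ge1$, and let $\delta_k$ be the angle between $d_k$ and $s_{k-1}$ in the $A$-inner product. Then the stepsize (2.2) satisfies*

$$1/\kappa\le t_k\le\kappa,\qquad |t_k-1|\le(\kappa-1)\sin^2\delta_k .$$

***Proof*:** We have $t_k=d_k^TAd_k/d_k^T\bar B_kd_k$ and

$$d_k^T\bar B_kd_k=\|d_k\|_A^2\cos^2\delta_k+\lambda_k\min_c\|d_k-cs_{k-1}\|^2 .$$

Also $\min_c\|d_k-cs_{k-1}\|_A^2=\|d_k\|_A^2\sin^2\delta_k$. Hence $1/t_k=\cos^2\delta_k+\chi\sin^2\delta_k$ for some $\chi\in[\lambda_k/L,\lambda_k/\mu]\subset[1/\kappa,\kappa]$. So $t_k$ lies between $1$ and $1/\chi$, and $|t_k-1|=t_k|1-\chi|\sin^2\delta_k$. Both claims follow. □

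**Theorem 3.1:** *Let BFGS_AOS be applied to (2.1) with any $x_0$, $\alpha_0$ and $B_0$. Put $M_k=A^{1/2}B_k^{-1}A^{1/2}$ and $\Psi=\max\{1,\|M_0^{-1}\|^2\}\,\|I-M_0\|_F^2$. Then $\|e_{k+2}\|_A/\|e_k\|_A\to0$, and for $j\ge1$,*

$$\|e_{2j+1}\|_A\le\Big(\frac{2\kappa^4\Psi}{j}\Big)^{j/2}\|e_1\|_A,\qquad \|e_{2j+2}\|_A\le\kappa\|e_{2j+1}\|_A .$$

***Proof*:** We begin with the classical Frobenius norm argument [14], which does not depend on the stepsizes. Let $z_k=A^{1/2}d_k/\|d_k\|_A$ and $\Pi_k=I-z_kz_k^T$. The inverse form of (2.5) is $M_{k+1}=\Pi_kM_k\Pi_k+z_kz_k^T$. Hence $\|M_k^{-1}\|\le\max\{1,\|M_0^{-1}\|\}$ and $I-M_{k+1}=\Pi_k(I-M_k)\Pi_k$, so

$$\|I-M_{k+1}\|_F^2\le\|I-M_k\|_F^2-\|(I-M_k)z_k\|^2 .$$

Let $\nu_k$ be the sine of the $A$-angle between $d_k$ and $e_k$. Then

$$\nu_k\le\|e_k+d_k\|_A/\|d_k\|_A=\|M_k^{-1}(I-M_k)z_k\|,$$

and therefore $\sum_k\nu_k^2\le\Psi$.

Step $k$ multiplies the component of $e_k$ along $d_k$ by $1-t_k$. It preserves the $A$-orthogonal component, whose norm is $\nu_k\|e_k\|_A$. For $k\ge1$ this gives

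$$\|e_{k+1}\|_A\le(\nu_k+|1-t_k|)\|e_k\|_A\le\kappa\|e_k\|_A . \tag{3.1}$$

It also shows that the sine of the $A$-angle between $e_{k+1}$ and $d_k$ is $\nu_k\|e_k\|_A/\|e_{k+1}\|_A$. Sines of angles between lines satisfy the triangle inequality, so

$$\sin\delta_{k+1}\le\nu_{k+1}+\nu_k\|e_k\|_A/\|e_{k+1}\|_A .$$

By (3.1) and Lemma 3.1,

$$\|e_{k+2}\|_A\le\big(\nu_{k+1}+(\kappa-1)\sin\delta_{k+1}\big)\|e_{k+1}\|_A\le\kappa^2(\nu_k+\nu_{k+1})\|e_k\|_A .$$

This proves the first claim. For the second, multiply these inequalities over $k=1,3,\dots,2j-1$ and apply the arithmetic–geometric mean inequality to the numbers $(\nu_k+\nu_{k+1})^2$, whose sum is at most $2\Psi$. □

We turn to CG_AOS. For a given $t_0$, its iterates do not change when $f$ is multiplied by a positive constant. **We therefore assume $\mu=1$ until the end of Section 4.** Define

$$u_k=-\frac{d_k}{g_k^Td_k},\quad a_k=\|u_k\|_A^2,\quad F_k=\|e_k\|_A^2,\quad J_k=F_k\|u_k\|^2,\quad K_k=J_k+e_k^Tu_k .$$

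Here $F_k=2(f(x_k)-f(x^*))$. A large $J_k$ means that $d_k$ is almost orthogonal to $g_k$. The next lemma shows that the nearby quantity $K_k$ is conserved by exact steps. The recursion for $\|u_k\|^2$ is due to Dai and Yuan [7].

**Lemma 3.2:** *The directions (2.4) are descent directions, and*

$$g_k^Tu_k=-1,\qquad s_k=\frac{t_k}{a_k}u_k,\qquad u_{k+1}=u_k-\frac{t_k\,g_{k+1}}{\|g_{k+1}\|^2}, \tag{3.2}$$

$$F_{k+1}=F_k-\frac{t_k(2-t_k)}{a_k},\qquad \|u_{k+1}\|^2=\|u_k\|^2+\frac{t_k(2-t_k)}{\|g_{k+1}\|^2}, \tag{3.3}$$

$$K_{k+1}-K_k=t_k(t_k-1)\,\omega_k,\qquad \omega_k=\frac{\|u_k\|^2}{a_k}-\frac{F_{k+1}}{\|g_{k+1}\|^2}. \tag{3.4}$$

*Moreover, $|\omega_k|\le1$ and $|K_k-J_k|\le\sqrt{J_k}$.*

***Proof*:** Suppose $d_k$ is a descent direction. The first two relations in (3.2) follow from the definitions. They give $u_k^Ty_k=t_k>0$ and $g_{k+1}^Tu_k=t_k-1$. Thus $d_{k+1}=-g_{k+1}+\|g_{k+1}\|^2u_k/t_k$ and $g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2/t_k<0$. This proves (3.2), and expanding squares gives (3.3).

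From (3.3) we get $J_{k+1}-J_k=-t_k(2-t_k)\omega_k$. From (3.2) we get $e_{k+1}^Tu_{k+1}-e_k^Tu_k=t_k\omega_k$. Their sum is (3.4). The last two bounds follow from $A\succeq I$. □

**Theorem 3.2:** *Let CG_AOS be applied to (2.1), and suppose that $\limsup t_k<2$. Then $f(x_k)-f(x^*)\le Ce^{-c\sqrt k}$ for some $C,c>0$. The hypothesis always holds if $\kappa<2$.*

***Proof*:** For $k\ge2$, (3.2) and Lemma 3.1 give

$$\sin^2\delta_k\le\frac{\|u_k-u_{k-1}\|_A^2}{a_k}\le\frac{\kappa^3}{\|g_k\|^2a_k}\le\frac{\kappa^3}{J_k}. \tag{3.5}$$

By (3.4) and Lemma 3.1, $|K_{k+1}-K_k|\le\kappa^2\min\{1,\kappa^3/J_k\}$. Since $|K_k|\le J_k+\sqrt{J_k}$, the differences $K_{k+1}^2-K_k^2$ are bounded. Hence $K_k=O(\sqrt k)$ and $J_k=O(\sqrt k)$.

For large $k$, $t_k(2-t_k)$ is bounded away from zero, and $a_kF_k\le\kappa J_k$. So (3.3) gives $F_{k+1}\le(1-c'/\sqrt k)F_k$ for some $c'>0$, which proves the bound. The last statement follows from $t_k\le\kappa$. □

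We now show that the order $\sqrt k$ is sharp. If $e_0$ lies in the plane spanned by eigenvectors for the two extreme eigenvalues, so do all $e_k$. It is therefore enough to consider $A=\mathrm{diag}(1,\kappa)$ with $\kappa>1$.

Let $z\wedge z'$ denote the determinant of two planar vectors. Since $a_ka_{k+1}=(u_k^TAu_{k+1})^2+\kappa(u_k\wedge u_{k+1})^2$, formulas (2.2) and (2.3) become

$$\frac1{t_{k+1}}=1+\Big(\frac{\|Au_k\|^2}{\|u_k\|^2}-\kappa\Big)\frac{(u_k\wedge u_{k+1})^2}{a_ka_{k+1}}. \tag{3.6}$$

Put

$$\rho(\theta)=\cos^2\theta+\kappa\sin^2\theta,\qquad \varphi(\theta)=\int_0^\theta\sqrt{\kappa/\rho}\;d\theta',\qquad T=\varphi(\pi).$$

As a function of $\varphi$, $\rho$ has period $T$. Let $\langle\cdot\rangle$ be the average over one period. Equivalently, it is the average over $\rho\in(1,\kappa)$ with density proportional to $[\rho(\rho-1)(\kappa-\rho)]^{-1/2}$. This distribution is invariant under $\rho\mapsto\kappa/\rho$. Finally, set

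$$\Omega(\rho)=\frac1\rho-\frac\rho\kappa,\qquad \Gamma=\langle\Omega^2\rangle>0 .$$

**Lemma 3.3:** *There is an absolute constant $C_0$ with the following property. If $A=\mathrm{diag}(1,\kappa)$, and $t_j\le2$ and $K_j\ge C_0(T+1/\Gamma)^2$ for some $j$, then CG_AOS does not stop, $t_k\to1$, and*

$$\lim_{k\to\infty}\frac{\ln\big(f(x_k)-f(x^*)\big)}{\sqrt k}=-\Big\langle\frac1\rho\Big\rangle\sqrt{\frac2\Gamma}. \tag{3.7}$$

***Proof*:** All $O(\cdot)$ constants in this proof are absolute. Let $Z_k=\sqrt{K_k}$, let $\theta_k$ be the polar angle of $u_k$, and write $\rho_k=\rho(\theta_k)$, $\varphi_k=\varphi(\theta_k)$ and $Y_k=g_k\wedge u_k$.

*One step.* Suppose that $Z_k$ is large and $t_k\le2$. Then $J_k=Z_k^2(1+O(1/Z_k))$. Also $F_{k+1}\ge F_k(1-1/J_k)>0$ and $|K_{k+1}-K_k|\le2$.

Let $\hat g=g_k+Au_k/a_k$ be the gradient at the exact line minimizer. It is orthogonal to $u_k$, so

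$$F_k-1/a_k=\hat g^TA^{-1}\hat g=\|\hat g\|^2\rho_k/\kappa .$$

Hence $(\hat g\wedge u_k)^2=(\kappa/\rho_k)(J_k-1/\rho_k)$. Moreover, $|Au_k\wedge u_k|/a_k\le\sqrt{\kappa/\rho_k}$, $g_{k+1}=\hat g+(t_k-1)Au_k/a_k$, and $Y_{k+1}=g_{k+1}\wedge u_k$. So $Y_k$ and $Y_{k+1}$ have the same sign, which we make positive by a reflection, and

$$Y_{k+1}=\sqrt{\kappa/\rho_k}\;Z_k\,(1+O(1/Z_k)). \tag{3.8}$$

By (3.2), $u_k$ turns through an acute angle whose tangent is $t_kY_{k+1}/(Y_{k+1}^2+1-t_k)$. Thus

$$\theta_{k+1}-\theta_k=t_k\sqrt{\rho_k/\kappa}\;Z_k^{-1}(1+O(1/Z_k)).$$

The function $\sqrt\rho$ is $\sqrt\kappa$-Lipschitz in $\theta$, so $\rho=\rho_k(1+O(1/Z_k))$ on $[\theta_k,\theta_{k+1}]$. Using $\|Au_k\|^2/\|u_k\|^2=(\kappa+1)\rho_k-\kappa$ in (3.6), we obtain

$$\varphi_{k+1}-\varphi_k=\frac{t_k}{Z_k}\big(1+O(1/Z_k)\big),\qquad t_{k+1}-1=\frac{t_k^2\,\psi(\rho_k)}{Z_k^2}+O(Z_k^{-3}), \tag{3.9}$$

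where $\psi(\rho)=2/\rho-1-1/\kappa\in[-1,1]$.

Next, $F_{k+1}/\|g_{k+1}\|^2=J_{k+1}/(1+Y_{k+1}^2)$, so (3.8) gives $\omega_k=\Omega(\rho_k)+O(1/Z_k)$. If our assumptions also hold at the two preceding indices, (3.9) gives $t_k-1=\psi(\rho_k)Z_k^{-2}+O(Z_k^{-3})$. Then (3.4) yields

$$Z_{k+1}^3-Z_k^3=\frac32\int_{\varphi_k}^{\varphi_{k+1}}\big(\psi\,\Omega+O(1/Z_k)\big)\,d\varphi . \tag{3.10}$$

*Averaging.* We have

$$\psi\,\Omega=\Omega^2+\Omega\cdot\Big(\frac1\rho+\frac\rho\kappa-1-\frac1\kappa\Big).$$

The last term changes sign under $\rho\mapsto\kappa/\rho$, so $\langle\psi\,\Omega\rangle=\Gamma$. Since $|\psi\,\Omega|\le1$, its integral over any interval of length $\ell$ is $\Gamma\ell+O(T)$.

We claim that $t_k\le2$ and $Z_k\ge Z_j/2$ for all $k\ge j$ when $C_0$ is large. The one-step estimates prove this up to $j+2$, with $Z_{j+2}^2\ge Z_j^2-4$. If the claim holds up to $k\ge j+2$, then $t_{k+1}\le2$ by (3.9), and summing (3.10) gives

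$$Z_{k+1}^3\ge Z_{j+2}^3-O(T)+\Gamma(\varphi_{k+1}-\varphi_{j+2})\ge (Z_j/2)^3 .$$

This proves the claim.

*Asymptotics.* Since $Z_k^2\le Z_j^2+2k$, (3.9) gives $\varphi_k\to\infty$. Hence $Z_k\to\infty$ and $t_k\to1$, and (3.10) gives $Z_k^3\sim\frac32\Gamma\varphi_k$. By (3.9),

$$k\sim\sum_{j\le i<k}Z_i(\varphi_{i+1}-\varphi_i)\sim\frac34Z_k\varphi_k\sim\frac{Z_k^4}{2\Gamma}.$$

By (3.3), $\ln(F_{i+1}/F_i)\sim-1/(\rho_iZ_i^2)\sim-(\varphi_{i+1}-\varphi_i)/(\rho_iZ_i)$. Therefore

$$\ln F_k\sim-\int_1^{\varphi_k}\frac{d\varphi}{\rho\,(\frac32\Gamma\varphi)^{1/3}}\sim-\Big\langle\frac1\rho\Big\rangle\frac{Z_k^2}{\Gamma}\sim-\Big\langle\frac1\rho\Big\rangle\sqrt{\frac{2k}\Gamma}.\qquad\square$$

**Theorem 3.3:** *Let $A=\mathrm{diag}(1,\kappa)$. CG_AOS satisfies $t_k\to1$ and (3.7), and hence converges but not $R$-linearly, in each of the following cases:*

*(a) $\kappa>1$, $g_0$ is not an eigenvector, and $\alpha_0$ is sufficiently large;*

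*(b) $\kappa$ exceeds an absolute constant, the first step is exact, and $g_0$ is parallel to $(1,h)^T$ with $1\le\kappa h\le2$.*

***Proof*:** We verify the hypothesis of Lemma 3.3 with $j=2$.

(a) As $t_0\to\infty$, we have $F_1\to\infty$ and $u_1\to u_0-a_0Au_0/\|Au_0\|^2\ne0$. So $J_1,K_1\to\infty$, and $F_2>0$. Since $|K_2-K_1|\le\kappa^2$, also $K_2\to\infty$. Then $t_2\to1$ by (3.5) and Lemma 3.1.

(b) Scale so that $g_0=(1,h)^T$. The exact step gives

$$g_1=\frac{(\kappa-1)h}{1+\kappa h^2}\,(h,-1)^T,$$

so $F_1$ has order $1/\kappa$. The vector $u_1$ is conjugate to $u_0$ and hence parallel to $e_1$. By (3.6), $t_1=\kappa(1+h^2)/(1+\kappa^2h^2)$, which has order $\kappa$. Thus $g_2=(1-t_1)g_1$, and $F_2$ has order $\kappa$.

The vector $u_2-u_0$ is parallel to $g_1$, which is orthogonal to $u_0$. So $\|u_2\|\ge\|u_0\|$, and $K_2\ge c\kappa$ for an absolute $c>0$. Also $u_1=(-1,1/(\kappa h))^T+o(1)$ as $\kappa\to\infty$. Hence $\|Au_1\|^2>\kappa\|u_1\|^2$, and $t_2\le1$ by (3.6).

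Finally, $T\le\int_0^\pi\min\{\sqrt\kappa,1/\sin\theta\}\,d\theta=O(\ln\kappa)$. On $0\le\theta\le\kappa^{-1/2}$ we have $\rho\le2$ and $\Omega\ge1/4$, so $T\Gamma\ge1/(16\sqrt2)$. Hence $(T+1/\Gamma)^2=O(\ln^2\kappa)=o(K_2)$. □

**Remark:** Since $t_k\to1$, these steps eventually satisfy the strong Wolfe conditions for any constants $c_1<1/2$ and $c_2>0$. From then on, a line search that tries AOS first would accept every step.

## 4. Divergence analysis

Let $A=\mathrm{diag}(1,\kappa)$. We exhibit a block of fifteen CG_AOS steps that enlarges the error and can be repeated forever. The repetition uses the path-stretching argument known from topological horseshoes [15].

A *state* is a triple $(g,u,t)$ with $g^Tu=-1$ and $t>0$. Write $g=(p,q)^T$ and $u=-(v,w)^T$, and mark the next state by $+$. Formulas (3.2) and (3.6) read

$$p^+=p-\frac{tv}{v^2+\kappa w^2},\qquad q^+=q-\frac{\kappa tw}{v^2+\kappa w^2},\qquad (v^+,w^+)=(v,w)+\frac{t\,(p^+,q^+)}{\|g^+\|^2}, \tag{4.1}$$

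$$\frac1{t^+}-1=\frac{\kappa-1}{\kappa}\cdot\frac{\kappa w^2-v^2}{\kappa w^2+v^2}\cdot\frac{D^2}{(v^2+w^2)\big((w^+)^2+(v^+)^2/\kappa\big)}, \tag{4.2}$$

where $D=vw^+-wv^+=t(vq^+-wp^+)/\|g^+\|^2$. We also have

$$pv+qw=1,\qquad p^+v+q^+w=1-t. \tag{4.3}$$

This map is continuous wherever $g^+\ne0$. It commutes with the rescaling $(g,u)\mapsto(cg,u/c)$ and with the reflection of either axis.

For $v\ne0$, introduce the scale-invariant quantities

$$P=pv,\qquad Q=qv/\sqrt\kappa,\qquad r=\sqrt\kappa\,w/v,\qquad E=t/(1+r^2).$$

They satisfy $P+Qr=1$.

A quantity *sweeps* an interval along a continuous path if it stays in the interval and takes the two endpoint values at the two ends. A continuous quantity that attains both endpoint values sweeps the interval along some subpath. A *crossing* is a path of states along which $v\neq0$,

$$|q|\le\kappa^{1/4}|p|,\qquad |t-1|\le\kappa^{-1/4},\qquad r^2\text{ sweeps }[5,\,5.7].$$

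**Lemma 4.1:** *If $\kappa$ is sufficiently large, every crossing has a subpath on which the next fifteen steps are defined, $|p_{15}|\ge2^{15}|p_0|$, and the states with index 15 form a crossing.*

***Proof*:** The symbols $o$, $O$, $\sim$ and $\asymp$ (same order) refer to $\kappa\to\infty$ and are uniform over all crossings.

First, if $r$ and $r^+$ are bounded, (4.2) gives

$$\frac1{E^+}=1+(r^+)^2+\frac{r^2-1}{r^2+1}(r^+-r)^2+o(1). \tag{4.4}$$

The right side is bounded away from zero, because its main term equals $[(1+rr^+)^2+r^2(r^+-r)^2]/(1+r^2)$.

Now let $P,Q,r,t$ be bounded, and rescale so that $v=1$. Then $p^+=P-E$ and $q^+=\sqrt\kappa\,(Q-Er)$. We use two kinds of steps.

*Ordinary step.* If $|Q-Er|\asymp1$, then $v^+=1+o(1)$ and

$$P^+=P-E+o(1),\qquad Q^+=Q-Er+o(1),\qquad r^+=(1-P^+)/Q^+ .$$

*Reset step.* Suppose that $t$ stays in a fixed compact subset of $(0,1)$ along a path. Suppose also that $Q-Er$ has opposite signs at the two ends and is bounded away from zero there. For any fixed $M$, there is then a subpath on which $m=\sqrt\kappa\,q^+$ sweeps $[-M,M]$. On it, (4.1) and (4.3) give

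$$p^+=1-t+o(1),\qquad v^+=\frac1{1-t}+o(1),\qquad r^+=(1-t)r+\frac{tm}{1-t}+o(1).$$

So we can make $r^+$ sweep any prescribed bounded interval, with $P^+=1+o(1)$, $q^+=O(\kappa^{-1/2})$ and $v^+\asymp1$.

*Steps 0 to 3.* After a reflection, $r=r_0$ is positive. Put $R=r^2$. Three ordinary steps give the following values, up to $o(1)$.

| $k$ | $P_k$ | $Q_k$ | $r_k$ | $E_k$ |
|---|---|---|---|---|
| 0 | $1$ | $0$ | $r$ | $\frac1{R+1}$ |
| 1 | $\frac R{R+1}$ | $-\frac r{R+1}$ | $-\frac1r$ | $\frac1{R+1}$ |
| 2 | $\frac{R-1}{R+1}$ | $-\frac{R-1}{r(R+1)}$ | $-\frac{2r}{R-1}$ | $\frac{R(R-1)^2}{(R+1)(R^2+1)}$ |
| 3 | $\frac{R-1}{R^2+1}$ | $\frac{(R-1)^2}{r(R^2+1)}$ | $\frac{r(R^2-R+2)}{(R-1)^2}$ | $\frac{(R-1)^4}{5R^4+2R^2+1}$ |

For $5\le R\le5.7$ the tabulated values satisfy $r_2<-1$ and $2<r_3<4$. By (4.4), $t_3$ stays in a compact subset of $(0,1)$. The main term of $Q_3-E_3r_3$ has the sign of

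$$5R^4+2R^2+1-R(R^2+1)(R^2-R+2).$$

This equals $316$ at $R=5$ and is less than $-150$ at $R=5.7$. So step 3 is a reset step, and we make $r_4$ sweep $[-3,-3/2]$.

*Steps 4 and 5.* Step 4 is ordinary. Up to $o(1)$, it gives

$$Q_5=-E_4r_4,\qquad r_5=-\frac1{r_4}\in\Big[\frac13,\frac23\Big],\qquad E_5=\frac1{1+r_4^2},\qquad t_5=\frac1{r_4^2}.$$

By (4.4),

$$Q_5-E_5r_5=\frac{E_4}{r_4(1+r_4^2)}\Big[1-r_4^4+\frac{r_3^2-1}{r_3^2+1}(r_4-r_3)^2\Big]+o(1).$$

The bracket exceeds $3$ at $r_4=-3/2$ and is less than $-31$ at $r_4=-3$. So step 5 is a reset step, and we make $r_6$ sweep $[-1,1]$.

*Steps 6 and 7.* Rescale so that $v_6=1$. In this scale $|p_0|\asymp1$, $p_6=1+o(1)$ and $q_6=o(1)$. Pass to a subpath on which $\eta=-\kappa w_6$ sweeps $[0,1]$. By (4.4),

$$t_6=\frac{1+r_5^2}{1+r_5^4}+o(1),$$

so $t_6$ stays in a compact subset of $(1,2)$. By (4.1), $g_7=(1-t_6,\ t_6\eta)^T+o(1)$. Hence $v_7=-1/(t_6-1)+o(1)$ at $\eta=0$, and $v_7\ge1/2+o(1)$ at $\eta=1$.

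Pass to a subpath on which $v_7$ sweeps $[0,\kappa^{-1/2}]$. Both $q_7$ and $w_7$ are bounded and $q_7w_7=1+o(1)$, so $|w_7|\asymp1$. By (2.2) and (2.3),

$$\lambda_7=1+\eta^2+o(1),\qquad u_7^T\bar B_7u_7=(1+2\eta^2)w_7^2+o(1)\asymp1 .$$

Since $s_7=u_7/(u_7^T\bar B_7u_7)$ and $t_7\le\kappa$, it follows that

$$p_8=O(1),\qquad |q_8|\asymp\kappa,\qquad v_8=v_7+O(1/\kappa).$$

Thus $V=|q_8|v_8$ is $O(1)$ at one end of the path, and positive of order $\sqrt\kappa$ at the other. Pass to a subpath on which

$$V=\xi\kappa^{7/66},\qquad \xi\text{ sweeps }[1/2,1].$$

Put $\sigma=\kappa V^{-11}/8$. Then $V^8=o(\kappa)$ and $\sigma\asymp\kappa^{-1/6}$.

*Steps 8 to 11.* Rescale and reflect so that $q_8=1$ and $v_8=V$. The next table lists leading terms. In each row, $p^+$ and $(v^+,w^+)$ come from (4.1), and the last column comes from (4.2). To avoid cancellation, $q^+$ is computed from $q^+w=1-t-p^+v$. In rows 10 to 12, $p^+v=O(V^2/\kappa)=o(V^{-6})$.

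| $k$ | $p_k$ | $q_k$ | $v_k$ | $w_k$ | $1/t_k-1$ |
|---|---|---|---|---|---|
| 8 | $O(1/\kappa)$ | $1$ | $V$ | $1$ | $V^2$ |
| 9 | $O(1/\kappa)$ | $1$ | $V$ | $1$ | $V^{-4}$ |
| 10 | $-V/\kappa$ | $V^{-4}$ | $V$ | $V^4$ | $1$ |
| 11 | $-V/\kappa$ | $V^{-4}/2$ | $V$ | $2V^4$ | $V^{-6}/4$ |
| 12 | $-V/\kappa$ | $V^{-10}/8$ | $-\kappa/V$ | $\kappa^2V^{-12}/8$ | $\sigma^{-2}$ |

The values of $D$ used in rows 9, 10 and 11 are asymptotic to $V^{-1}$, $V^5$ and $V^5$.

*Steps 12 to 14.* Multiply $g$ by $\kappa/V$, divide $u$ by the same factor, and reflect the first axis. Using $1/\kappa\asymp\sigma^6$ in (4.1) and (4.2), we obtain the following leading terms.

| $k$ | $p_k$ | $q_k$ | $v_k$ | $w_k$ | $1/t_k-1$ |
|---|---|---|---|---|---|
| 12 | $1$ | $\sigma$ | $1$ | $\sigma$ | $\sigma^{-2}$ |
| 13 | $1$ | $o(\sigma)$ | $1$ | $\sigma$ | $\sigma^4$ |
| 14 | $1$ | $-1/\sigma$ | $1$ | $\sigma^3$ | $\asymp\sigma^{-4}$ |
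| 15 | $1$ | $-1/\sigma$ | $1$ | $\sigma^3$ | $O(\sigma^4)$ |

Here $D\sim-\sigma^3$ in row 13, $D\sim-\sigma$ in row 14, and $D=O(\sigma^5)$ in row 15. Only $w_{14}$ needs more than the leading terms of the previous row. We have

$$1-p_{13}v_{13}=q_{13}w_{13}=o(\sigma^2),\qquad p_{14}-p_{13}=O(\sigma^4),\qquad v_{14}-v_{13}\sim\sigma^2 .$$

Therefore $q_{14}w_{14}=1-p_{14}v_{14}\sim-\sigma^2$, which gives $w_{14}\sim\sigma^3$.

The last row shows that

$$|q_{15}/p_{15}|\asymp\kappa^{1/6},\qquad t_{15}-1=O(\kappa^{-2/3}),\qquad r_{15}\sim\sqrt\kappa\,\sigma^3=\xi^{-33}/512 .$$

At the two ends of the path, $r_{15}$ tends to $2^{24}$ and to $1/512$. So the states with index 15 form a crossing on some subpath. Undoing the rescalings gives $|p_{15}/p_0|\asymp\kappa\cdot V/\kappa=V\to\infty$. □

**Theorem 4.1:** *There is an absolute constant $\kappa_0$ with the following property. For every problem (2.1) with $\kappa\ge\kappa_0$, there are $x_0$ and $c>0$ such that CG_AOS with an exact first step satisfies $\|x_k-x^*\|\ge c\,2^k$ for all $k$.*

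***Proof*:** By restriction to an invariant plane, we may assume $A=\mathrm{diag}(1,\kappa)$. The initial states

$$g_0=(1,\ r/\sqrt\kappa)^T,\qquad u_0=-g_0/\|g_0\|^2,\qquad t_0=1,\qquad r\in[\sqrt5,\sqrt{5.7}],$$

form a crossing. Applying Lemma 4.1 repeatedly gives nested nonempty compact intervals of values of $r$. On the $j$th interval, the first $15j$ steps are defined and $|p_{15j}|\ge2^{15j}$.

Choose $r$ in their intersection. Then $\|e_{15j}\|_A\ge2^{15j}$ for all $j$. Inequality (3.1) holds for every descent direction, so $\|e_k\|_A\ge\kappa^{-14}2^k$ for all $k$. □

## 5. Extension to general convex minimization

In one dimension, all three AOS methods reduce to the BB method, which can cycle on a strongly convex function [16]. Some safeguard is therefore necessary.

Fix any $\Delta>0$ and let $L_k=\max_{1\le j\le k}\lambda_j$. For $k\ge1$, define

$$\alpha_k=\min\Big\{\alpha_k^{AOS},\ \max\Big\{\underline\alpha_k,\ \frac{\Delta}{k^2\|d_k\|}\Big\}\Big\},\qquad \underline\alpha_k=-\frac{g_k^Td_k}{2L_k\|d_k\|^2}. \tag{5.1}$$

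The rule uses one gradient per iteration and accepts every step. It needs no function values or problem constants. It combines three familiar devices: a conservative step [8], a bound on the step length [16], and a summable allowance for increases [17].

**Theorem 5.1:** *Let $f$ be strictly convex on $R^n$, with an $L$-Lipschitz gradient and a minimizer $x^*$. For any descent directions and any $\alpha_0>0$, the stepsizes (5.1) satisfy Zoutendijk's condition $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$. Moreover:*

*(a) if $d_k=-g_k$, then $f(x_k)-f(x^*)=O(1/k)$;*

*(b) if $d_k$ is given by (2.4), then $x_k\to x^*$;*

*(c) if $d_k$ is given by (2.5), and $\nabla^2f$ is continuous, positive definite everywhere and Lipschitz near $x^*$, then $x_k\to x^*$, $\alpha_k=\alpha_k^{AOS}$ for all large $k$, and $\|e_{k+2}\|/\|e_k\|\to0$.*

***Proof*:** Write $f_k=f(x_k)-f(x^*)$. Strict convexity and cocoercivity of the gradient give $0<\lambda_k\le L$. Since $\bar B_k\preceq2\lambda_kI$, we have $\underline\alpha_k\le\alpha_k\le\alpha_k^{AOS}$.

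If $\|s_k\|\le\Delta/k^2$, then $f_{k+1}\le f_k+g_k^Ts_k+L\Delta^2/(2k^4)$. Otherwise $\alpha_k=\underline\alpha_k$, and convexity gives

$$f_{k+1}-f_k\le g_{k+1}^Ts_k\le g_k^Ts_k+\lambda_{k+1}\|s_k\|^2=\Big(1-\frac{\lambda_{k+1}}{2L_k}\Big)g_k^Ts_k .$$

The sequence $L_k$ is nondecreasing and bounded, so eventually $\lambda_{k+1}\le3L_k/2$. Hence, for all large $k$,

$$f_{k+1}\le f_k-\frac{(g_k^Td_k)^2}{8L\|d_k\|^2}+\frac{L\Delta^2}{2k^4}. \tag{5.2}$$

This proves Zoutendijk's condition and the convergence of $f_k$. A convex function with a unique minimizer has bounded level sets, so the iterates are bounded.

(a) By convexity and boundedness, $\|g_k\|\ge cf_k$ for some $c>0$. Put $\tilde f_k=f_k+L\Delta^2\sum_{j\ge k}j^{-4}$. Then (5.2) gives $\tilde f_{k+1}\le\tilde f_k-c'\tilde f_k^2$ for large $k$, so $\tilde f_k=O(1/k)$.

(b) With $t_k$ redefined as $u_k^Ty_k>0$, the proof of Lemma 3.2 still gives descent directions and the recursion for $\|u_k\|^2$. Hence $\|u_k\|^2\le\sum_{j\le k}\|g_j\|^{-2}$. Zoutendijk's condition says that $\sum_k\|u_k\|^{-2}<\infty$, so $\liminf\|g_k\|=0$. Since $f_k$ converges, its limit is zero, and $x_k\to x^*$.

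(c) On a ball containing the iterates, $\mu I\preceq\nabla^2f\preceq LI$ for some $\mu>0$. We use two results of Byrd and Nocedal [18, Theorems 2.1 and 3.2] on the update (2.5), neither of which involves the stepsizes.

- Suppose $s_j^Ty_j/\|s_j\|^2$ is bounded below by a positive constant and $\|y_j\|^2/s_j^Ty_j$ is bounded. Then there is $c>0$ such that, for every $k$, at least $3k/4$ of the indices $j<k$ satisfy $\cos\angle(s_j,B_js_j)\ge c$.
- Suppose $s_j^Ty_j>0$ and $\sum_j\|y_j-Hs_j\|/\|s_j\|<\infty$ for a symmetric positive definite $H$. Then $\|(B_k-H)s_k\|/\|s_k\|\to0$.

By the first result and (5.2), at least $k/4-1$ of the steps between $k/2$ and $k$ reduce $f_j$ by a fixed factor, up to $O(j^{-4})$. Hence $f_k=O(k^{-3})$ and $\sum_k\|e_k\|<\infty$. The second result now applies with $H=\nabla^2f(x^*)$ and gives

$$d_k=-e_k+o(\|e_k\|),\qquad e_{k+1}=(1-\alpha_k)e_k+o(\|e_k\|). \tag{5.3}$$

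In particular, eventually $\alpha_k\ge\underline\alpha_k\ge c_0:=\mu/(4L)$. Apply the estimate of Lemma 3.1 to the mean Hessian along $s_k$, which tends to $H$. It shows that

$$|\alpha_{k+1}^{AOS}-1|\le C\sin\angle(e_k,e_{k+1})+o(1).$$

Thus $\gamma_k=\|e_{k+1}\|/\|e_k\|=|1-\alpha_k|+o(1)$ is bounded. By (5.3), $\gamma_k\sin\angle(e_k,e_{k+1})\to0$, so

$$\gamma_k\,|\alpha_{k+1}^{AOS}-1|\to0 . \tag{5.4}$$

Let $\bar\gamma=1-c_0/2$. If $k$ is large and $\gamma_{k+1}>\bar\gamma$, then $\alpha_{k+1}^{AOS}\ge\alpha_{k+1}\ge5/4$. By (5.4), $\gamma_k$ is then so small that $\gamma_k\gamma_{k+1}\le\bar\gamma^2$. Such pairs of indices are disjoint, so $\|e_k\|=O(\bar\gamma^k)$.

Consequently $\alpha_k^{AOS}\|d_k\|\le\Delta/k^2$ for large $k$, and the truncation is inactive. Then (5.3) and (5.4) give $\gamma_k\gamma_{k+1}\to0$. □

**Remark:** For gradient directions, an $O(1/k)$ rate without line search was already obtained by Malitsky and Mishchenko [19] with a different stepsize. The purpose of (5.1) is to cover all three directions and to return to the unmodified AOS in case (c).

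## 6. Conclusion and discussion

The approximate optimal stepsize is nearly exact when consecutive directions are nearly parallel, and this has opposite effects in the two methods. BFGS directions approach the Newton direction, so an inaccurate step is followed by a nearly parallel direction and is corrected at once. Dai–Yuan directions instead accumulate the stepsize errors in $K_k$. In the plane these errors have a positive mean once $K_k$ is large, which produces the rate $e^{-c\sqrt k}$.

All results are analytic and assume exact arithmetic. We have not computed $\kappa_0$, and we do not claim that the divergent starting points have positive measure. It remains open whether the slow rate occurs on an open set of starting points when $A$ has three or more distinct eigenvalues.
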